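\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FF}{\mathcal{F}_{\mu,L}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the worst-case rate of the gradient method with exact line search\\
on arbitrary Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Klerk, Glineur and Taylor proved that a gradient step with exact line search multiplies the optimality gap of an $L$-smooth, $\mu$-strongly convex function on $\mathbb{R}^n$ by at most $\bigl(\frac{1-\kappa}{1+\kappa}\bigr)^2$, where $\kappa=\mu/L$. We remove the assumption that the space is Euclidean and find the exact worst-case factor over all complete Riemannian manifolds. It equals $(1-\kappa z)(1+z)^{-\kappa}$, where $z$ solves $1/z-\kappa=\frac{1-\kappa}{2}\log z$. For small $\kappa$ this is about $1-3.5534\,\kappa$, whereas the standard curvature-free guarantee is $1-\kappa$. A companion bound, which depends on the curvature, contains the Euclidean theorem. We also find the exact factor for search directions with a relative error.

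The upper bound comes from a performance estimation problem with a continuum of constraints, which we solve in closed form. The lower bound comes from smooth surfaces that realize this solution to any accuracy.
\end{abstract}

\section{Introduction}

Steepest descent with exact line search needs only gradients and straight lines. It therefore makes sense on any Riemannian manifold, with geodesics as the lines, and it has been studied there at least since Luenberger \cite{Lue}. In Euclidean space its worst-case progress per iteration was determined by de Klerk, Glineur and Taylor \cite{dKGT}. Their proof uses the linear structure of $\mathbb{R}^n$ in an essential way.

This paper determines the worst-case progress per iteration with no assumption on the geometry. Throughout, $M$ is a smooth, complete, connected Riemannian manifold. Tangent spaces along a geodesic are identified by parallel transport.

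\begin{definition}\label{def}
Let $0<\mu<L$. The class $\FF(M)$ consists of the $C^1$ functions $f:M\to\mathbb{R}$ such that, along every unit-speed geodesic $c$,
\begin{enumerate}
\item $t\mapsto f(c(t))-\frac{\mu}{2}t^2$ is convex;
\item $\norm{\nabla f(c(t))-\nabla f(c(t'))}\le L|t-t'|$ for all $t,t'$.
\end{enumerate}
\end{definition}
For a $C^2$ function this says that the Riemannian Hessian has its spectrum in $[\mu,L]$. Each $f\in\FF(M)$ has a unique minimizer $x_*$, and we write $f_*=f(x_*)$. The method is the following.

\begin{center}
\fbox{\parbox{0.7\textwidth}{\small
\textbf{Riemannian gradient method with exact line search}\\[4pt]
\textbf{Input:} $f\in\FF(M)$, $x_0\in M$.\\[2pt]
\textbf{for} $i=0,1,\ldots$\\[2pt]
\hspace*{1cm}$\gamma_i=\operatorname{argmin}_{\gamma\in\mathbb{R}}f\bigl(\exp_{x_i}(-\gamma\nabla f(x_i))\bigr)$\\[2pt]
\hspace*{1cm}$x_{i+1}=\exp_{x_i}(-\gamma_i\nabla f(x_i))$}}
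\end{center}

Put $\kappa=\mu/L$ and $\rho=\frac{L-\mu}{L+\mu}$. Define $z\in(1,1/\kappa)$ and $r(\kappa)$ by
\begin{equation}\label{eq:z}
\frac1z-\kappa=\frac{1-\kappa}{2}\,\log z,
\qquad\qquad
r(\kappa)=\frac{1-\kappa z}{(1+z)^{\kappa}}.
\end{equation}
The two sides of the first equation are monotone in opposite directions, so the root is unique and depends continuously on $\kappa$. Our main result is as follows.

\begin{theorem}\label{th:main}
Let $0<\mu<L$.
\begin{enumerate}
\item[(a)] For every $M$ and every $f\in\FF(M)$, the iterates satisfy
\[
f(x_{i+1})-f_*\le r(\kappa)\,\bigl(f(x_i)-f_*\bigr),\qquad i=0,1,\ldots
\]
\item[(b)] The factor $r(\kappa)$ is best possible. For every $r'<r(\kappa)$ and $n\ge2$ there are a complete manifold $M$ diffeomorphic to $\mathbb{R}^n$, a $C^\infty$ function $f\in\FF(M)$ and a point $x_0$ with $f(x_1)-f_*>r'\,(f(x_0)-f_*)$.
\item[(c)] If the sectional curvature of $M$ is at least $-K$, where $K\ge0$, then the factor in (a) may be replaced by
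\[
\min\Bigl\{r(\kappa),\ \rho^2+\frac{16K}{\mu}\bigl(f(x_i)-f_*\bigr)\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) are the main contribution. Part (c) connects them to \cite[Theorem 1.2]{dKGT}, which is the case $M=\mathbb{R}^n$, $K=0$. We have $\rho^2<r(\kappa)<1-\kappa$ for all $\kappa\in(0,1)$; see Section~\ref{sec:remarks}. Some values are given below.
\begin{center}
\begin{tabular}{l|cccc}
 & $\kappa=0.5$ & $\kappa=0.1$ & $\kappa=0.01$ & $\kappa\to0$\\ \hline
standard bound on manifolds, $1-\kappa$ & $0.5$ & $0.9$ & $0.99$ & $1-\kappa$\\
exact factor on manifolds, $r(\kappa)$ & $0.1194$ & $0.6944$ & $0.9650$ & $1-c_*\kappa+O(\kappa^2)$\\
exact factor on $\mathbb{R}^n$, $\rho^2$ & $0.1111$ & $0.6694$ & $0.9608$ & $1-4\kappa+O(\kappa^2)$
\end{tabular}
\end{center}
Here $c_*=z_*+\log(1+z_*)=3.5534\ldots$, where $z_*\log z_*=2$. Iterating (a) gives a complexity bound.

\begin{corollary}
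Let $0<\epsilon<1$. For every $M$ and $f\in\FF(M)$, one has $f(x_N)-f_*\le\epsilon\,(f(x_0)-f_*)$ as soon as $N\ge\log(1/\epsilon)/\log(1/r(\kappa))$. As $\kappa\to0$, this threshold is asymptotic to $\frac{L}{c_*\mu}\log(1/\epsilon)$.
\end{corollary}

In Euclidean space, the result of \cite{dKGT} has been extended to the proximal gradient method \cite{THG18}, to other performance measures \cite{dKGT20}, and to variable-metric and inexact methods with fixed steps \cite{UV}. Cortild and Ketels \cite{CK} recently obtained exact fixed-step factors in Hilbert space under the Polyak--{\L}ojasiewicz inequality, for two ranges of step lengths.

On manifolds, Luenberger \cite{Lue} obtained the Kantorovich ratio as an asymptotic rate near the minimizer. The standard non-asymptotic bound that does not involve curvature is $1-\kappa$; see \cite[Section 11.5]{Bou}. Further linear rates, some of which depend on the curvature, are given in \cite{ZS,MRP}. To our knowledge, the exact curvature-free factor was not known for any $\kappa\in(0,1)$.

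\section{Background results}

\subsection{Smooth strongly convex functions along geodesics}

For $f\in\FF(M)$ and $x\in M$ we have the standard estimates
\begin{equation}\label{eq:basic}
\frac\mu2\dist(x,x_*)^2\le f(x)-f_*\le\frac L2\dist(x,x_*)^2,
\qquad
2\mu(f(x)-f_*)\le\norm{\nabla f(x)}^2\le 2L(f(x)-f_*).
\end{equation}
The first three follow by restricting $f$ to a minimizing geodesic between $x$ and $x_*$. The last follows by taking a gradient step of length $1/L$. We also need the following form of cocoercivity.

\begin{lemma}\label{lem:coco}
Let $f\in\FF(M)$, let $c$ be a geodesic with velocity $u$, and put $G(t)=\nabla f(c(t))$. Then
\begin{equation}\label{eq:coco}
\ip{G(t)-G(0)-\mu tu}{G(t)-G(0)-Ltu}\le0\quad\text{for all }t,
\end{equation}
and $\ip{G'-\mu u}{G'-Lu}\le0$ almost everywhere.
\end{lemma}
\begin{proof}
By Rademacher's theorem, $\nabla f$ is differentiable almost everywhere. Where it exists, its covariant derivative is symmetric with spectrum in $[\mu,L]$. By Fubini's theorem, almost every geodesic therefore satisfies $\norm{G'-\frac{L+\mu}{2}u}\le\frac{L-\mu}{2}\norm u$ for almost all $t$. Integration gives \eqref{eq:coco} for these geodesics, and continuity gives it for all geodesics. The last claim follows by applying \eqref{eq:coco} on short intervals.
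\end{proof}

Multiplying $f$ and the metric tensor by the same positive constant preserves the class and the iterates, and rescales the norm of the gradient. When studying one step from $x_0\ne x_*$, we may thus prescribe $\norm{\nabla f(x_0)}$. We always take $f_*=0$.

\subsection{Two facts from Riemannian geometry}

The first fact is used for part (b). Consider a surface with coordinates $(f,\theta)$ and metric
\begin{equation}\label{eq:metric}
\frac{df^2}{w^2}+\ell^2\,d\theta^2,\qquad w=w(f,\theta)>0,\quad \ell=\ell(f,\theta)>0 .
\end{equation}
In the orthonormal frame $\mathbf n=w\,\partial_f$, $\mathbf t=\partial_\theta/\ell$, the coordinate function $f$ has gradient $w\mathbf n$ and Hessian
\begin{equation}\label{eq:hess}
\begin{pmatrix}h&k\\k&\lambda\end{pmatrix},\qquad h=ww_f,\quad k=\frac{w_\theta}{\ell},\quad\lambda=\frac{w^2\ell_f}{\ell}.
\end{equation}
Since $\nabla_u\mathbf n=w^{-1}\operatorname{Hess}f(u,\mathbf t)\,\mathbf t$, the unit-speed geodesics, with velocity written as $-\cos\beta\,\mathbf n+\sin\beta\,\mathbf t$, are the solutions of
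\begin{equation}\label{eq:geo}
f'=-w\cos\beta,\qquad\theta'=\frac{\sin\beta}{\ell},\qquad\beta'=\frac{\lambda\sin\beta-k\cos\beta}{w}.
\end{equation}

The second fact is used only for part (c). It is the Hessian comparison theorem in its support-function form \cite{Pet}, combined with $y\coth y\le1+y^2/3$.

\begin{theorem}[Hessian comparison]\label{th:comp}
Let $M$ have sectional curvature at least $-K\le0$. Let $c$ be a geodesic with velocity $u$ that stays within distance $R$ of $x_*$, and put $\delta=KR^2/3$. Then
\[
Q(t)=\dist(c(t),x_*)^2-(1+\delta)t^2\norm u^2
\]
is concave. If $X$ is the final velocity of a minimizing geodesic $[0,1]\to M$ from $x_*$ to $c(t)$, then $2\ip Xu-2(1+\delta)t\norm u^2$ is a supergradient of $Q$ at $t$.
\end{theorem}

\section{A performance estimation problem}

Performance estimation \cite{DT,THG17} treats the function values and gradients seen by a method as unknowns, constrained by inequalities that are valid for the function class. The inequalities in \cite{dKGT} involve the vectors $x_0-x_*$ and $x_1-x_*$, whose difference is the step. This relation is lost on a manifold. We keep only one scalar inequality involving $f_*$, but impose it at every point of the search geodesic. Drori \cite{Dro} used chains of inequalities along a segment in a related way, to study convex functions on open sets.

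\subsection{Constraints along the search geodesic}

Normalize $\nabla f(x_0)=(L-\mu)e$ with $\norm e=1$, and set
\[
c(t)=\exp_{x_0}(-te),\qquad F(t)=f(c(t)),\qquad G(t)=\nabla f(c(t)).
\]
By Lemma~\ref{lem:coco} and \eqref{eq:basic}, the Lipschitz curve $G$ and the function $F$ satisfy, almost everywhere,
\begin{equation}\label{eq:pep}
\begin{gathered}
G(0)=(L-\mu)e,\qquad F'=-\ip Ge,\\
I_1:=\ip{G'+\mu e}{G'+Le}\le0,\qquad I_2:=2\mu F-\norm G^2\le0 .
\end{gathered}
\end{equation}
The performance estimation problem is to maximize $\min_{t\ge0}F(t)/F(0)$ subject to \eqref{eq:pep} and $F(0)>0$. Its value bounds the worst-case factor from above.

\subsection{The extremal path}\label{sec:path}

We now define functions $s,a,b,\varphi$ on an interval $[0,T]$. They will turn out to describe the worst case, with $F=\varphi$ and $G=ae+be^\perp$ for a unit vector $e^\perp$ orthogonal to $e$. Put $b_1=L/z-\mu>0$. The path has two arcs.

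\begin{itemize}
\item On the \emph{first arc} $[0,t_1]$, the function $s$ increases from $1$ to $\sqrt z$, and
\begin{equation}\label{eq:arc1}
s'=\frac{s^2}{1+s^2},\qquad a=\frac Ls-\mu s,\qquad b=(L-\mu)\log s .
\end{equation}
\item On the \emph{second arc} $[t_1,T]$, it decreases from $\sqrt z$ to $0$, and
\begin{equation}\label{eq:arc2}
s'=-\frac Lb,\qquad a=sb,\qquad b=b_1\Bigl(\frac{1+z}{1+s^2}\Bigr)^{(1-\kappa)/2}.
\end{equation}
\end{itemize}
By \eqref{eq:z}, both arcs have $b=b_1$ and $a=\sqrt z\,b_1$ at $t_1$. Finally, let
\[
\varphi(t)=\frac{b(T)^2}{2\mu}+\int_t^Ta .
\]

\begin{lemma}\label{lem:path}
On both arcs $a'=-p$ and $b'=q$, where
\begin{equation}\label{eq:pq}
p=\frac{L+\mu s^2}{1+s^2},\qquad q=\frac{(L-\mu)s}{1+s^2}.
\end{equation}
On the second arc $a^2+b^2=2\mu\varphi$. Moreover $a(T)=0$ and $\varphi(T)=r(\kappa)\varphi(0)$.
\end{lemma}
\begin{proof}
The formulas for $a'$ and $b'$ follow by differentiating \eqref{eq:arc1} and \eqref{eq:arc2}. On the second arc $(a^2+b^2)'=2b(q-sp)=-2\mu a$, and $a(T)=0$. Hence
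\[
2\mu\varphi=a^2+b^2=b_1^2(1+z)^{1-\kappa}(1+s^2)^{\kappa}
\]
there. In particular $\varphi(t_1)=b_1^2(1+z)/(2\mu)$ and $\varphi(T)=(1+z)^{-\kappa}\varphi(t_1)$. On the first arc,
\begin{equation}\label{eq:int}
\int_0^{t_1}a\,dt=\int_1^{\sqrt z}\Bigl(\frac Ls-\mu s\Bigr)\Bigl(1+\frac1{s^2}\Bigr)ds
=b_1+\frac{z-1}{2}\Bigl(\frac Lz-\mu\Bigr)=\frac{(1+z)b_1}{2}.
\end{equation}
Thus $\varphi(t_1)/\varphi(0)=b_1/(b_1+\mu)=1-\kappa z$.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

Each part concerns a single step, which we take to be the step from $x_0\neq x_*$ to $x_1$.

\subsection{The upper bound (a)}\label{sec:upper}

Define continuous multipliers $m$ and $E$ on $[0,T]$. On the first arc let $m=E=1$. On the second arc let
\[
m=\frac{s^2}{z}\Bigl(\frac{1+z}{1+s^2}\Bigr)^{(1+\kappa)/2},\qquad
E=\frac{m\,(L-\mu s^2)}{s^2b}=\frac{1-\kappa s^2}{1-\kappa z}\Bigl(\frac{1+z}{1+s^2}\Bigr)^{\kappa}.
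\]
In the interior of each arc,
\begin{equation}\label{eq:mult}
m'\le0,\qquad E'=-\frac{2\mu m'}{b},\qquad\bigl(m\,(s-1/s)\bigr)'=E+\frac{2am'}{b}.
\end{equation}
On the first arc this holds because $(s-1/s)'=1$. On the second arc it follows from $s'=-L/b$, $a=sb$ and
\[
\frac{d\log m}{ds}=\frac{2+(1-\kappa)s^2}{s(1+s^2)},\qquad
\frac{d\log E}{ds}=-\frac{2\kappa s\,(2+(1-\kappa)s^2)}{(1-\kappa s^2)(1+s^2)}.
\]

Let $(F,G)$ satisfy \eqref{eq:pep}. Put $V=G-ae$ and $\alpha=\ip Ve$, so that $V(0)=0$ and $(F-\varphi)'=-\alpha$. By \eqref{eq:pq} we have $(p-\mu)(L-p)=q^2$ and $L+\mu-2p=q(s-1/s)$. With Lemma~\ref{lem:path}, this gives
\begin{align*}
I_1&=\norm{V'}^2+q\,(s-1/s)\,\alpha'-q^2&&\text{on both arcs},\\
I_2&=2\mu(F-\varphi)-2a\alpha-(\norm V^2-b^2)&&\text{on the second arc}.
\end{align*}
Consider the function
\[
\Lambda=E\,(F-\varphi)+m\,(s-1/s)\,\alpha+\frac mb\bigl(\norm V^2-b^2\bigr),
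\]
which is locally Lipschitz on $(0,T)$. Differentiating and using \eqref{eq:mult}, we find
\[
\Lambda'=-\frac{m'}{b}\Bigl[2\mu(F-\varphi)-2a\alpha-(\norm V^2-b^2)\Bigr]
+m\,(s-1/s)\,\alpha'-mq-\frac{mq}{b^2}\norm V^2+\frac{2m}{b}\ip V{V'}.
\]
Since $m'=0$ on the first arc, this is the identity
\begin{equation}\label{eq:key}
\Lambda'=\frac mq\,I_1+\frac{|m'|}{b}\,I_2-\frac mq\Bigl\lVert V'-\frac qb\,V\Bigr\rVert^2
\qquad\text{almost everywhere on }(0,T).
\end{equation}
All three terms are nonpositive, so $\Lambda$ is nonincreasing.

As $t\to0$ we have $V=O(t)$ and $b/t\to(L-\mu)/2$, so $\Lambda\to F(0)-\varphi(0)$. As $t\to T$ we have $s\to0$, $m=O(s^2)$ and $E\to1/r(\kappa)$, so $\Lambda\to(F(T)-\varphi(T))/r(\kappa)$. Since $\varphi(T)=r(\kappa)\varphi(0)$, we conclude that
\[
f(x_1)\le F(T)\le r(\kappa)F(0).
\]
This proves (a). \qed

\subsection{The lower bound (b)}\label{sec:lower}

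Fix $0<\eta<\mu/2$. We construct a complete surface diffeomorphic to $\mathbb{R}^2$, a smooth function $f$ with minimum $0$ whose Hessian has spectrum in $[\mu-2\eta,L+2\eta]$, and a point $x_0$ with $f(x_1)/f(x_0)\ge r(\kappa)-\eta$.

This suffices. For $n=2$, apply the construction to $(\mu+2\eta,L-2\eta)$ with $\eta$ small, and use the continuity of $r$. For $n>2$, take the product with $\mathbb{R}^{n-2}$, add $\frac\mu2\norm y^2$ to the function, and start at $y=0$.

\paragraph{Step 1: a surface that carries the first arc.}
In this step, the formulas \eqref{eq:arc1} are used on an open interval slightly larger than $[0,t_1]$. Define angles by $\cot\psi=s$ and $\tan\beta=b/a$, and put
\[
\bar\xi=a\cos\psi+b\sin\psi,\qquad\bar\zeta=a\sin\psi-b\cos\psi .
\]
The polar angle of $(\bar\xi,\bar\zeta)$ is $\psi-\beta$. On $[0,t_1]$ it decreases strictly from $\pi/4$ to $0$, because $\psi$ decreases and $\beta$ increases. By \eqref{eq:pq},
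\begin{equation}\label{eq:xz}
\bar\xi'=-\mu\cos\psi-\bar\zeta\psi',\qquad\bar\zeta'=-L\sin\psi+\bar\xi\psi'.
\end{equation}
Let $\nu=L/\mu$, $u=\bar\zeta\,\bar\xi^{\,\nu}$ and $j=-\psi'\,\bar\xi^{\,1-\nu}$. Then $j>0$, $u>0$ on $[0,t_1)$, and $u(t_1)=0$.

On the half-strip with coordinates $(\xi,v)$, where $\xi>0$ and $v$ lies in our interval, define
\begin{gather*}
\zeta=u(v)\,\xi^{-\nu},\qquad\varpi=j(v)\,\xi^{\nu-1}dv,\qquad
\omega_1=\frac{d\xi-\zeta\varpi}{\mu},\qquad\omega_2=\frac{d\zeta+\xi\varpi}{L},\\
f=\frac{\xi^2}{2\mu}+\frac{\zeta^2}{2L}+\Bigl(\frac1\mu-\frac1L\Bigr)\int_v^{t_1}ju .
\end{gather*}
Direct differentiation gives
\begin{gather}
d\omega_1=\varpi\wedge\omega_2,\qquad d\omega_2=-\varpi\wedge\omega_1,\qquad df=\xi\omega_1+\zeta\omega_2,\label{eq:cartan}\\
\mu L\,\omega_1\wedge\omega_2=\xi^{-\nu}J\,d\xi\wedge dv,\qquad\text{where }J=u'+j\xi^{2\nu}-\nu ju^2\xi^{-2}.\notag
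\end{gather}
The function $J$ increases with $\xi$. At $\xi=\bar\xi(v)$, equations \eqref{eq:xz} give $J=-L\bar\xi^{\,\nu-1}(\bar\xi\sin\psi+\bar\zeta\cos\psi)$, which is negative for $v\in[0,t_1]$. Hence $\omega_1^2+\omega_2^2$ is a smooth metric on the open set $\{J<0\}$, and this set contains
\[
\Omega=\{(\xi,v):\ 0\le v\le t_1,\ 0<\xi\le\bar\xi(v)\}.
\]

Let $e_1,e_2$ be the frame dual to $\omega_1,\omega_2$. The first two equations in \eqref{eq:cartan} are Cartan's structure equations, so $\nabla e_1=\varpi\,e_2$ and $\nabla e_2=-\varpi\,e_1$. The third says that $\nabla f=\xi e_1+\zeta e_2$. Therefore
\[
\nabla(\nabla f)=(d\xi-\zeta\varpi)\,e_1+(d\zeta+\xi\varpi)\,e_2=\mu\,\omega_1e_1+L\,\omega_2e_2 .
\]
So the Hessian of $f$ has eigenvalues exactly $\mu$ and $L$ at every point.

Consider the curve $c(t)=(\bar\xi(t),t)$. We have $\varpi(c')=-\psi'$, and \eqref{eq:xz} gives $c'=-(\cos\psi\,e_1+\sin\psi\,e_2)$. Thus $c$ is a unit-speed geodesic. It makes the angle $\beta$ with $-\nabla f$, and $\ip{\nabla f}{c'}=-a$. Since $f(c(t_1))=\bar\xi(t_1)^2/(2\mu)=\varphi(t_1)$, we get $f\circ c=\varphi$ on $[0,t_1]$.

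\paragraph{Step 2: the gradient flow.}
In $\Omega$, the flow of $-\nabla f$ satisfies
\[
\dot v=-\frac{2Lu}{J}\ge0,\qquad
\dot\xi=-\mu\xi+j\zeta\xi^{\nu-1}\dot v\ge-\mu\xi,\qquad
\dot\zeta=-L\zeta-j\xi^{\nu}\dot v\le-L\zeta .
\]
The line $v=t_1$ is invariant. For $0<t\le t_1$ the flow is transversal to $c$ at $c(t)$, because $\beta(t)>0$. It crosses to the side $\xi<\bar\xi(v)$ at $t=t_1$, and hence at all these $t$. By continuity, the orbit of $c(0)$ also stays in $\Omega$. So $\Omega$ is forward invariant, and its orbits exist for all positive times because $\dot\xi\ge-\mu\xi$. At positive times the orbit of $c(0)$ lies in the interior of $\Omega$, since it has $0<v<t_1$ and cannot meet $c$ from within $\Omega$.

Along each orbit $\norm{\nabla f}$ decays exponentially, because the Hessian is at least $\mu$. Hence $\xi,\zeta\to0$, so $u(v)\to0$, $v\to t_1$ and $f\to0$. After time $\tau$, the ratio $\zeta/\xi$ is at most $e^{-(L-\mu)\tau}$ times its initial value, while $f\ge\xi^2/(2\mu)$ is at least a constant times $e^{-2\mu\tau}$. Therefore $\zeta/\xi\to0$ as $f\to0$, uniformly over orbits that start in a compact subset of $\Omega$.

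Follow the orbits through $c([0,t_1])$ down to the level $f=\varphi(t_1)/2$. By transversality, they sweep out an arc of this level curve monotonically. Parametrize the arc by arc length $\theta\in[\theta_0,0]$, where $\theta_0$ corresponds to $c(0)$ and $0$ to $c(t_1)$. Prolong it slightly within $\Omega$ to $[\theta_-,0]$, with $\theta_-<\theta_0$.

We now parametrize the orbits through this arc by $(f,\theta)$, pull back the metric, and work in the $(f,\theta)$-plane from here on. The metric has the form \eqref{eq:metric} with smooth $w$ and $\ell$. With $\tan\chi=\zeta/\xi$, the entries of \eqref{eq:hess} are
\[
h=\mu+(L-\mu)\sin^2\chi,\qquad|k|=\frac{L-\mu}{2}\,|\sin2\chi|,\qquad\lambda=L+\mu-h .
\]
Since $w^2=2\int_0^fh$, it follows that, uniformly in $\theta$,
\begin{equation}\label{eq:limits}
h\to\mu,\qquad k\to0,\qquad\lambda\to L,\qquad w^2/f\to2\mu\qquad\text{as }f\to0 .
\end{equation}

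The geodesic $c([0,t_1])$ is the graph $f=\Gamma_0(\theta)$ of a continuous decreasing function on $[\theta_0,0]$. Along this graph $\chi=\psi-\beta$, so $|k|$ decreases. Extend $\Gamma_0$ continuously by a constant to $[\theta_-,\theta_0]$, and choose a smooth function $\Gamma>\Gamma_0$ on $[\theta_-,0]$ with $\Gamma'<0$. If $\theta_0-\theta_-$ and $\Gamma-\Gamma_0$ are small enough, then $w$ and $\ell$ are defined and smooth for $0<f\le\Gamma(\theta)$, and
\begin{equation}\label{eq:kmono}
k(\Gamma(\theta),\theta)^2\le k(\Gamma(\hat\theta),\hat\theta)^2+\eta^2\qquad\text{whenever }\theta_-\le\hat\theta\le\theta\le0 .
\end{equation}

\paragraph{Step 3: extension to large values of $f$.}
Let $h_+(f)=h(f,\Gamma^{-1}(f))$ for $\Gamma(0)\le f\le\Gamma(\theta_-)$, and let $h_+(f)=(L+\mu)/2$ for larger $f$. Extend $w$ and $\ell$ continuously to $f>\Gamma(\theta)$ by solving
\[
ww_f=h_+(f),\qquad w^2\ell_f/\ell=L+\mu-h_+(f).
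\]
Thus $w^2(f,\theta)=w^2(\Gamma(\theta),\theta)+2\int_{\Gamma(\theta)}^fh_+$. When we differentiate this in $\theta$, the terms containing $\Gamma'$ cancel. So $(w^2)_\theta$ keeps the value that it has at $(\Gamma(\theta),\theta)$. Since $k=(w^2)_\theta/(2w\ell)$ and $w\ell$ increases with $f$, we get
\[
|k(f,\theta)|\le|k(\Gamma(\theta),\theta)|\le\frac{L-\mu}{2}.
\]
The eigenvalues of \eqref{eq:hess} in the new region are
\[
\frac{L+\mu}{2}\pm\Bigl[\Bigl(h_+-\frac{L+\mu}{2}\Bigr)^2+k^2\Bigr]^{1/2}.
\]
For $f>\Gamma(\theta_-)$ they lie in $[\mu,L]$. Otherwise $f=\Gamma(\hat\theta)$ for some $\hat\theta\le\theta$. At $(\Gamma(\hat\theta),\hat\theta)$ the expression in square brackets equals $(L-\mu)^2/4$. By \eqref{eq:kmono}, the eigenvalues at $(f,\theta)$ therefore lie in $[\mu-\eta,L+\eta]$.

\paragraph{Step 4: the second arc.}
For $\theta\ge0$ put $w(f,\theta)=w(f,0)$ and $\ell(f,\theta)=\ell(f,0)$. In this region $k=0$ and $h,\lambda\in[\mu,L]$. On the orbit $v=t_1$ we have $\zeta=0$, so $w^2=2\mu f$ and $\lambda=L$ whenever $\theta\ge0$ and $f\le\Gamma(0)$.

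Once the geodesic $c$ has crossed $\theta=0$, equations \eqref{eq:geo} read
\[
f'=-\sqrt{2\mu f}\cos\beta,\qquad\sqrt{2\mu f}\,\beta'=L\sin\beta .
\]
By \eqref{eq:arc2} and Lemma~\ref{lem:path}, they are solved by $f=\varphi$ and $\cot\beta=s$. Hence $f\circ c=\varphi$ on all of $[0,T]$. Let $\theta_T$ be the $\theta$-coordinate of $c(T)$. Note that $w,\ell,k,\lambda$ are Lipschitz near $c([0,T])$, since they are smooth up to the line $\theta=0$ from both sides and continuous across it.

\paragraph{Step 5: closing the surface.}
Let $0<\delta<\varphi(T)/2$. For $\delta\le f\le2\delta$, keep $\ell$ and replace $w$ by
\[
\sqrt{2\mu f}+(f/\delta-1)\bigl(w-\sqrt{2\mu f}\bigr).
\]
By \eqref{eq:limits}, the old and the new function both satisfy $w=\sqrt{2\mu f}\,(1+o(1))$ and $w_f=\sqrt{\mu/(2f)}\,(1+o(1))$ on this band, as $\delta\to0$. Also $|k|$ does not increase. So \eqref{eq:hess} tends uniformly to $\operatorname{diag}(\mu,L)$ on the band, and its spectrum lies in $[\mu-\eta,L+\eta]$ for small $\delta$. For $f\le\delta$ put $w=\sqrt{2\mu f}$ and $\ell=\ell(\delta,\theta)\sqrt{f/\delta}$. There \eqref{eq:hess} equals $\mu I$.

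Before this modification we had $f\ell_f/\ell=\lambda f/w^2\to\nu/2>1/2$. Hence $\ell(\delta,\theta)/\sqrt\delta\to0$ uniformly in $\theta$. For small $\delta$ we can therefore choose $\theta_+>\theta_T$ such that
\[
2\int_{\theta_-}^{\theta_+}\ell(\delta,\theta)\,d\theta=2\pi\sqrt{2\delta/\mu}.
\]
Restrict $w$ and $\ell$ to $\theta\in[\theta_-,\theta_+]$ and reflect them evenly at both ends. Then $\theta$ runs over a circle of length $2(\theta_+-\theta_-)$, and the spectrum of \eqref{eq:hess} is unaffected. By the choice of $\theta_+$, the region $f\le\delta$ is a punctured Euclidean disc, on which $f(x)=\frac\mu2\norm x^2$.

\paragraph{Step 6: smoothing.}
Put $\sigma=\log f$, $U=w/\sqrt f$ and $W=\ell/\sqrt f$. For small $f$, the functions $U$ and $W$ do not depend on $f$. For large $f$, the same is true of $w^2-(L+\mu)f$ and $\ell/w$. It follows that $U$ and $W$ are globally Lipschitz in $(\sigma,\theta)$ and lie between positive constants. In these variables,
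\[
h=\tfrac12U^2+UU_\sigma,\qquad k=U_\theta/W,\qquad\lambda=U^2\bigl(\tfrac12+W_\sigma/W\bigr).
\]

Convolve $U$ and $W$ with a standard mollifier of small radius. The three expressions are affine in the derivatives, with uniformly continuous coefficients. So the new matrix \eqref{eq:hess} differs from the mollified old matrix by an error that tends to zero uniformly with the radius. The symmetric matrices with spectrum in a given interval form a convex set. For a small radius, the new Hessian therefore has its spectrum in $[\mu-2\eta,L+2\eta]$.

Near $f=0$, mollification leaves $U$ unchanged, and $W$ remains a function of $\theta$ with the same integral. This region is thus still a punctured Euclidean disc. Adding its centre gives a smooth surface diffeomorphic to $\mathbb{R}^2$, on which $f$ is smooth with minimum $0$. The surface is complete, because $\sqrt f$ is proper and Lipschitz.

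Finally, let $\tilde c$ solve \eqref{eq:geo} for the smoothed metric, with the same initial data as $c$. Put $x_0=\tilde c(0)$ and $\tilde F=f\circ\tilde c$. Since $\beta(0)=0$, the curve $\tilde c$ is the search geodesic from $x_0$. Near $c([0,T])$ the derivatives $U_\theta$ and $W_\sigma$ are continuous. So, as the radius tends to zero, the coefficients of \eqref{eq:geo} converge uniformly there to the Lipschitz coefficients of Step~4. Gronwall's inequality gives $\tilde F(T)\to\varphi(T)$ and $\tilde F'(T)\to-a(T)=0$. By strong convexity,
\[
f(x_1)=\min_t\tilde F(t)\ \ge\ \tilde F(T)-\frac{\tilde F'(T)^2}{2(\mu-2\eta)}\ \longrightarrow\ \varphi(T)=r(\kappa)f(x_0).
\]
This proves (b). \qed

\subsection{The curvature-dependent bound (c)}

Let $g=\nabla f(x_0)$, $F_0=f(x_0)$ and $\gamma=2/(L+\mu)$. In this subsection $c(t)=\exp_{x_0}(-tg)$, and $F,G$ denote the values and gradients of $f$ along $c$. By smoothness, $F\le F_0$ on $[0,\gamma]$. Let $X(t)$ be the final velocity of a minimizing geodesic $[0,1]\to M$ from $x_*$ to $c(t)$. Then $\norm X^2\le2F_0/\mu$ by \eqref{eq:basic}. We use Theorem~\ref{th:comp} with $R=2\sqrt{2F_0/\mu}$, so that $\delta=8KF_0/(3\mu)$.

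We first derive a perturbed form of the Euclidean interpolation inequality \cite{THG17} between $c(t)$ and $x_*$. Put $v=(G-LX)/(L-\mu)$. Applying \eqref{eq:coco} to the geodesic from $x_*$ gives $\ip{X+v}{v}\le0$, so $\norm v\le\norm X$. By strong convexity, \eqref{eq:basic} and Theorem~\ref{th:comp},
\[
F+\ip Gv+\frac\mu2\norm v^2\le f(\exp_{c(t)}v)\le\frac L2\bigl(\norm{X+v}^2+\delta\norm v^2\bigr).
\]
Rearranging, we obtain
\begin{equation}\label{eq:interp}
2\mu F\le\norm G^2-\frac{\norm{G-\mu X}^2}{1-\kappa}+2L\delta F_0 .
\end{equation}

Let $A=1-\mu t$, $Z=G-Ag$ and $Y=\mu X-Ag$. For $0<t\le\gamma$, Young's inequality and \eqref{eq:coco} give, respectively,
\[
\norm{G-\mu X}^2=\norm{Z-Y}^2\ge\Bigl(1-\frac1{Lt}\Bigr)\norm Z^2+(1-Lt)\norm Y^2,
\qquad
\norm Z^2\le-(L-\mu)t\,\ip Zg .
\]
Insert the first inequality into \eqref{eq:interp} and expand $\norm G^2=\norm{Z+Ag}^2$. The coefficient of $\norm Z^2$ becomes $A/((L-\mu)t)>0$. The second inequality and $F'=-\ip Gg$ then yield
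\begin{equation}\label{eq:ode}
A^3\Bigl(\frac{F}{A^2}\Bigr)'=AF'+2\mu F\le\frac{(Lt-1)\norm Y^2}{1-\kappa}+2L\delta F_0 .
\end{equation}

Next apply Theorem~\ref{th:comp} to $c$, and write $Q'$ for the supergradient given there. By concavity, $Q(t)+(1/\mu-t)Q'(t)$ is nonincreasing on $[0,\gamma]$. Up to an additive constant, this function equals $\mu^{-2}(\norm Y^2+\delta A^2\norm g^2)$. Comparing its values at $t$ and $1/L$, we get
\[
(Lt-1)\bigl(\norm{Y(t)}^2-\norm{Y(1/L)}^2\bigr)\le\delta\norm g^2\,\kappa\,(Lt-1)^2(1-\kappa+A)\le4\mu\delta F_0A^2 ,
\]
where we used $\norm g^2\le2LF_0$ and $|Lt-1|\le A\le1$. Substitute this into \eqref{eq:ode}, multiply by $\rho^2/A^3$, and integrate over $[0,\gamma]$. The term containing $Y(1/L)$ vanishes, because
\[
\int_0^\gamma\frac{Lt-1}{A^3}\,dt=\frac{1}{2(L-\mu)}\Bigl[\Bigl(\frac{1-Lt}{1-\mu t}\Bigr)^2\Bigr]_0^\gamma=0 .
\]
Since $A\ge A(\gamma)=\rho$ and $1-\kappa\ge\rho$, we are left with
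\[
f(x_1)\le F(\gamma)\le\rho^2F_0+\gamma(4\mu+2L)\,\delta F_0\le(\rho^2+6\delta)F_0=\Bigl(\rho^2+\frac{16KF_0}{\mu}\Bigr)F_0 .
\]
Together with (a), this proves (c). \qed

\subsection{Remarks on the proof of Theorem \ref{th:main}}\label{sec:remarks}

\begin{itemize}
\item The proof of (a) uses only \eqref{eq:pep} on $[0,T]$. It thus applies to any function, convex or not, that satisfies the Hessian bounds and the Polyak--{\L}ojasiewicz inequality along that segment.

\item The extremal path and the multipliers were found from the necessary conditions of optimal control, with $I_2\le0$ as a state constraint. This constraint is active on the second arc only. The completed square in \eqref{eq:key} is a vector form of Picone's identity from Sturm--Liouville theory.

\item The inequality $r(\kappa)<1-\kappa$ follows from $z>1$. To see that $r(\kappa)>\rho^2$, take $f(x,y)=\frac12(\mu x^2+Ly^2)$ and start at a multiple of $(1/\mu,1/L)$, as in \cite[Example 1.3]{dKGT}. Then $\min F=\rho^2F(0)$, and $I_2<0$ at all points of the search line but one. So \eqref{eq:key} gives $\rho^2F(0)\le F(T)<r(\kappa)F(0)$.

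\item We bounded $F(T)$, so (a) also holds for the fixed step length $\gamma_*=T/(L-\mu)$, which depends only on $\mu$ and $L$. By (b), no rule for choosing the step length has a better one-step guarantee on all manifolds. The Euclidean counterpart of this observation, with step length $2/(L+\mu)$, appears in \cite[Section 4.1]{dKGT}.
\end{itemize}

\section{Extension to noisy search directions}

Following \cite[Section 5]{dKGT}, let $0\le\varepsilon<1$, and suppose that the search direction $d_i$ is only known to satisfy
\begin{equation}\label{eq:noise}
\norm{d_i+\nabla f(x_i)}\le\varepsilon\norm{\nabla f(x_i)} .
\end{equation}
The next iterate minimizes $f$ along $t\mapsto\exp_{x_i}(td_i)$. Put $z_0=\frac{1-\varepsilon}{1+\varepsilon}$. The exact Euclidean factor, found in \cite{dKGT}, is $\bigl(\frac{1-\kappa z_0}{1+\kappa z_0}\bigr)^2$. On manifolds, the formula for $r$ stays the same and only the equation for $z$ changes.

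\begin{theorem}\label{th:noisy}
Let $z$ be the unique root in $(z_0,1/\kappa)$ of
\begin{equation}\label{eq:znoisy}
\frac1z-\kappa=\frac{1-z_0}{2}\Bigl(\frac1{z_0}-\kappa\Bigr)+\frac{1-\kappa}{2}\,\log\frac z{z_0}.
\end{equation}
For every $M$, every $f\in\FF(M)$ and all directions satisfying \eqref{eq:noise}, exact line search gives
\[
f(x_{i+1})-f_*\le\frac{1-\kappa z}{(1+z)^\kappa}\,\bigl(f(x_i)-f_*\bigr),\qquad i=0,1,\ldots
\]
The factor is best possible in the sense of Theorem~\ref{th:main}(b).
\end{theorem}

\begin{proof}
We may assume $\varepsilon>0$. In Section~\ref{sec:path}, let the first arc start at $s=\sqrt{z_0}$, and replace the formula for $b$ in \eqref{eq:arc1} by
\[
b=b_0+(L-\mu)\log\frac{s}{\sqrt{z_0}},\qquad b_0=\frac{1-z_0}{2}\Bigl(\frac L{z_0}-\mu\Bigr).
\]
Then $b(0)/a(0)=\varepsilon/\sqrt{1-\varepsilon^2}$, and the two arcs join continuously by \eqref{eq:znoisy}. The integral \eqref{eq:int} becomes
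\[
b_1-b_0+\frac L2\Bigl(\frac1{z_0}-\frac1z\Bigr)-\frac\mu2(z-z_0)=\frac{(1+z)b_1}{2}.
\]
Hence Lemma~\ref{lem:path} and the identities \eqref{eq:mult} and \eqref{eq:key} hold with the new value of $z$.

For the upper bound, take $e=-d_0/\norm{d_0}$. By \eqref{eq:noise}, the angle between $e$ and $\nabla f(x_0)$ is at most $\arcsin\varepsilon$. Rescale so that $\ip{\nabla f(x_0)}{e}=a(0)$. Then $\alpha(0)=0$ and $\norm{V(0)}\le b(0)$, so $\Lambda(0)\le F(0)-\varphi(0)$. The rest of Section~\ref{sec:upper} is unchanged.

For the lower bound, note that now $\beta(0)=\arcsin\varepsilon$ and $\psi(0)=\frac\pi4+\frac12\arcsin\varepsilon$. So $\psi-\beta$ still decreases to $0$ within $[0,\pi/4]$ on the first arc, and $\beta>0$. The construction of Section~\ref{sec:lower} therefore applies. The resulting geodesic leaves $x_0$ at the angle $\arcsin\varepsilon$ to $-\nabla f(x_0)$. The orthogonal projection $d_0$ of $-\nabla f(x_0)$ onto its initial direction satisfies \eqref{eq:noise} with equality.
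\end{proof}

\section{Concluding remarks}

We have found the exact one-step factor of the gradient method with exact line search, and of its noisy variant, over all complete Riemannian manifolds. Curvature can slow the method down, but only by a limited amount. For ill-conditioned problems, the guaranteed number of iterations exceeds the Euclidean one by a factor of about $4/c_*\approx1.126$, however large the curvature is.

Two questions remain open. First, our sharpness statements concern a single iteration, and we do not claim that $r(\kappa)^N$ is the exact $N$-step factor. Indeed, by Theorem~\ref{th:main}(c), the guaranteed factor tends to $\rho^2$ along the iterations on any fixed manifold with curvature bounded below. Second, the surfaces of Section~\ref{sec:lower} have curvature of both signs. They do not determine the best factor for manifolds of nonpositive curvature, which lies between $\rho^2$ and $r(\kappa)$.

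\end{document}
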